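\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\caP}{\mathcal{P}}
\newcommand{\SP}{\mathcal{S}_{\mathcal{P}}}
\newcommand{\inI}[1]{#1{\in}\mathcal{I}}
\newcommand{\nI}[1]{#1{\notin}\mathcal{I}}
\newcommand{\amp}{\mathbin{\&}}
\newcommand{\narr}{\rightsquigarrow}
\newcommand{\St}{\mathit{St}}
\newcommand{\ini}{\mathit{ini}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\IK}{\mathit{IK}}
\DeclareMathOperator{\inert}{inert}

\begin{document}

\begin{frontmatter}

\title{Transition Subsumption in the Maude-NRL Protocol Analyzer:\\
A Corrected Statement with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

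\begin{abstract}
The Maude-NRL Protocol Analyzer searches for attacks by narrowing backwards
from an attack pattern, and it discards states that are subsumed by earlier
ones. Escobar, Meadows and Meseguer justify this by a theorem: if the
subsumed state reaches an initial state, then so does the subsuming state,
and an instance of the latter initial state is included in the former. We
replace their five lemmas by one lemma on erasing part of an execution, which
involves neither unifiers nor the subsumption relation. Like the original,
our proof concerns narrowing without the tool's other filters, and it assumes
that the unmatched non-initial strands of the subsumed state are instances of
strands of the protocol. We show that this assumption cannot be dropped. We
also show that the inclusion is false as printed. We prove it up to the
initial strands and negative facts of the subsuming state, which subsumption
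ignores and no rule removes.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The Maude-NRL Protocol Analyzer (Maude-NPA) \cite{EMM06} analyzes
cryptographic protocols modulo the algebraic laws of their operations, with
no bound on the number of sessions. It starts from a pattern describing an
attack and runs the protocol backwards, by narrowing, in search of an initial
state. The search space is usually infinite, so the tool depends on
techniques for pruning it.

One such technique is \emph{transition subsumption}, due to Escobar, Meadows
and Meseguer \cite{EMM08,EMM11}. A state $\St_1$ subsumes a state $\St_2$
if, after instantiating $\St_1$, everything that remains to be done in
$\St_1$ also remains to be done in $\St_2$. The result that \cite{EMM11}
calls its main theorem (Theorem~3 there) makes two assertions about such a
pair, whenever $\St_2$ narrows to an initial state $\St_2^\ini$:
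\begin{enumerate}
\item[(A)] $\St_1$ narrows to an initial state $\St_1^\ini$;
\item[(B)] $\St_1^\ini$ can be chosen with an instance included in
$\St_2^\ini$.
\end{enumerate}
The proof in \cite{EMM11}, the only one known to us,\footnote{A journal
version appeared later \cite{EMMS14}. We have not had access to its text. All
our comparisons, corrections and numbered references concern the arXiv
version \cite{EMM11}.} uses five lemmas to simulate one narrowing sequence by
another. It asks whether a step destroys subsumption, whether a fact or a
strand is to blame, and which rule was applied. It has to restore the
matching substitution after each step, and to treat separately the
possibility that the simulating state has become initial.

Our proof rests on a property of the rules themselves: \emph{every nonempty
part of a left-hand side is again a left-hand side, and rewrites to a part of
the original right-hand side}, as long as the strand involved belongs to the
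protocol. Only one rule has more than one element on its left, so only one
rule needs checking. It follows that we can take the execution from $\St_2$
and erase from it whatever $\St_1$ lacks. Substitutions enter only before and
after the erasure, through the standard correspondence between narrowing and
rewriting.

The statement needs two repairs, and we give a counterexample for each.
First, (A) requires the unmatched non-initial strands of $\St_2$ to be
instances of strands of the protocol. This is assumed inside the proof of
\cite[Lemma~3]{EMM11}, and it is automatic if the strands of the attack
pattern are such instances. Second, (B) fails even then, because $\St_1$ may
contain initial strands and negative facts that have no counterpart in
$\St_2^\ini$. Under the first assumption we prove (A) in full, and (B) for
everything but those elements. In particular, (B) holds as printed when they
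are matched in $\St_2$ too.

Several ingredients are borrowed. The correspondence between narrowing and
rewriting goes back to Hullot \cite{Hullot80}, and for topmost theories to
Meseguer and Thati \cite{MT07}. Pruning a narrowing tree by a simulation is
studied in \cite{EM07}, and symbolic executions of Maude-NPA are related to
concrete ones in \cite{Forwards14}. The idea of replacing the output of a
missing strand by the introduction of that strand is in
\cite[Lemma~3]{EMM11}. Our erasure lemma is a downward compatibility property
in the sense of Finkel and Schnoebelen \cite{FS01}, although we use none of
their results.

Section~\ref{sec:background} recalls narrowing, and Section~\ref{sec:model}
the execution model. Section~\ref{sec:subsumption} gives the counterexamples
and the proof, followed by a consequence for the pruned search and a variant
for another reception rule. Section~\ref{sec:conclusions} concludes.

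\section{Background on Term Rewriting}\label{sec:background}

Let $(\Sigma,E,R)$ be a topmost order-sorted rewrite theory, so that rules
apply only at the root of terms of sort $\mathsf{State}$. We write $t\to t'$
if $t=_E\delta(l)$ and $t'=_E\delta(r)$ for a rule $l\to r$ and a
substitution $\delta$. The terms may contain variables. For a non-variable
term $t$, we write $t\narr_\sigma\sigma(r)$ if $l\to r$ is a rule, renamed
with new variables, and $\sigma$ belongs to a complete set of $E$-unifiers of
$t=l$. As usual, $\sigma$ neither binds nor introduces variables that occur
only in $r$. A narrowing sequence is labeled by the composition of its
unifiers, and a superscript gives its length.

The next lemma is standard \cite{MT07} and has nothing to do with protocols.
We include its proof to be self-contained.

\begin{lemma}[Narrowing and Rewriting]\label{lem:lifting}
Let $t$ be a non-variable term of sort $\mathsf{State}$.
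\begin{enumerate}
\item[(i)] If $t\narr^n_\sigma t'$, then $\sigma(t)\to^n t'$.
\item[(ii)] If $\gamma(t)\to^n u$, then there are $\sigma$, $\rho$ and $t'$
with $t\narr^n_\sigma t'$ and $\rho(t')=_E u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In one step, $\sigma(t)=_E\sigma(l)\to\sigma(r)$. Such steps can be
chained because rewriting is closed under substitution.

(ii) Suppose $\gamma(t)=_E\delta(l)$ and $u=_E\delta(r)$, with the rule
renamed apart from $t$. Together, $\gamma$ and $\delta$ unify $t=l$. So there
are $\sigma$ in the complete set and $\rho$ with
$\rho(\sigma(x))=_E\delta(x)$ for every variable $x$ of $l$. Let $\rho$ agree
with $\delta$ on the variables that occur only in $r$. Then
$t\narr_\sigma\sigma(r)$ and $\rho(\sigma(r))=_E u$. For longer sequences,
repeat with $\sigma(r)$ and $\rho$ in place of $t$ and $\gamma$.
\end{proof}

\section{Maude-NPA's Execution Model}\label{sec:model}

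We use the model of \cite[Sections~3 and~4.3]{EMM11}. A protocol $\caP$ is
given by equations on messages and a set $\SP$ of strands, which describe the
honest roles and the intruder. A \emph{strand} is a list of outputs $m^+$ and
inputs $m^-$. Within a state it is written $[\,l\mid l'\,]$, where the bar
separates its past from its future, and it is \emph{initial} if its past is
$\nil$. We call it a \emph{protocol strand} if, ignoring the bar, it is an
instance of a member of $\SP$. A \emph{positive fact} $\inI{m}$ says that the
intruder knows $m$, and a \emph{negative fact} $\nI{m}$ says that the
intruder learns $m$ later.

A \emph{state} consists of a finite multiset of strands and a finite set of
facts, which are its \emph{elements}. Variables occur only inside messages.
The theory $E_\caP$ consists of the equations on messages and the structural
axioms of states. From now on, all equalities and instances are taken modulo
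$E_\caP$. We write $U\amp V$ for the union and $U-V$ for the difference of
two states, taken as multisets on strands and as sets on facts. As in
\cite[Definition~3]{EMM11}, $U\subseteq V$ means that every element of $U$
occurs in $V$, regardless of multiplicity.

A state is \emph{initial} if all its strands are initial and all its facts
are negative. A substitution moves no bar and changes no sign, so $\rho(U)$
is initial if and only if $U$ is.

\subsection{Backwards Reachability Analysis}\label{sec:rules}

We write the rules in the backwards direction, and omit the variables that
stand for the unchanged rest of the state:
\begin{align}
[\,L,M^-\mid L'\,] &\;\to\; [\,L\mid M^-,L'\,]\amp\inI{M}
  \label{r:recv}\\
[\,L,M^+\mid L'\,] &\;\to\; [\,L\mid M^+,L'\,]
  \label{r:send}\\
[\,L,M^+\mid L'\,]\amp\inI{M} &\;\to\; [\,L\mid M^+,L'\,]\amp\nI{M}
  \label{r:learn}\\
\inI{u} &\;\to\; [\,l_1\mid u^+,l_2\,]\amp\nI{u}
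  \label{r:new}
\end{align}
There is one rule \eqref{r:new} for each output $u^+$ of each strand
$[\,l_1,u^+,l_2\,]\in\SP$. A rewrite step thus has the form
$A\amp C\to B\amp C$, where $A\to B$ is an instance of a rule and $C$ is any
state. In particular, adding the same elements to all states of a rewrite
sequence gives another rewrite sequence.

Rules \eqref{r:send}--\eqref{r:new} have the same numbers in \cite{EMM11}.
Rule \eqref{r:recv} is Rule~(5) there, the reception rule used by the tool
and by the original proof (see \cite[Lemma~4]{EMM11}). The printed theorem
names a rule set with an earlier reception rule, which we treat in
Section~\ref{sec:variant}.

As in the original statement and proof, $\narr$ is the plain narrowing
relation of the rewrite theory. The further checks that the tool makes on
states, such as those on fresh values and on learning a term only once, are
not part of this relation.

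\section{Transition Subsumption}\label{sec:subsumption}

No rule consumes an initial strand or a negative fact. Subsumption compares
only the other elements, which we call the kernel, after an example in
\cite[Section~4.6]{EMM11}.

\begin{definition}[Kernel and Subsumption]
The \emph{kernel} $\ker(\St)$ of a state $\St$ consists of its non-initial
strands and its positive facts. The remaining elements form its \emph{inert
part} $\inert(\St)$. For non-initial states, $\St_1$ \emph{subsumes} $\St_2$,
written $\St_1\blacktriangleright\St_2$, if
$\theta(\ker(\St_1))\subseteq\St_2$ for some substitution $\theta$.
\end{definition}

This is the relation of \cite[Definitions~4 and~5]{EMM11}. Two examples show
what can be expected of it.

\begin{example}[Assertion (B) fails]\label{ex:inclusion}
Let $a,b,c$ be constants subject to no equations, and let $\SP$ consist of
$[a^+]$, $[b^+]$, $[a^-,c^+]$ and $[a^-,b^-,c^+]$. From the attack pattern
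$\inI{c}$ we reach, in two and three steps respectively,
\begin{align*}
\St_1&=[\,\nil\mid a^-,c^+\,]\amp\inI{a}\amp\nI{c},\\
\St_2&=[\,\nil\mid a^-,b^-,c^+\,]\amp\inI{a}\amp\inI{b}\amp\nI{c}.
\end{align*}
The kernel of $\St_1$ is $\inI{a}$, so $\St_1\blacktriangleright\St_2$.
Introducing $[a^+]$ and $[b^+]$ takes $\St_2$ to an initial state that does
not contain $[\,\nil\mid a^-,c^+\,]$. But every instance of every descendant
of $\St_1$ contains this strand.
\end{example}

\begin{example}[Assertion (A) needs a hypothesis]\label{ex:foreign}
Add a constant $d$ to the signature, and keep the same $\SP$. The attack
pattern $\St_2=[\,d^+\mid\nil\,]\amp\inI{d}$ reaches an initial state by Rule
\eqref{r:learn}. By Rule \eqref{r:send} it also reaches
$\St_1=[\,\nil\mid d^+\,]\amp\inI{d}$. We have
$\St_1\blacktriangleright\St_2$, yet no rule applies to $\St_1$.
\end{example}

The trouble in Example~\ref{ex:foreign} is an unmatched strand that does not
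come from $\SP$. The proof of \cite[Lemma~3]{EMM11} takes it that there are
no such strands. We make this condition explicit.

\begin{definition}[Erasable State]
A state is \emph{erasable} if all its non-initial strands are protocol
strands.
\end{definition}

Parts and instances of an erasable state are erasable. So are its successors
under rewriting, since a step either moves a bar to the left or adds a
protocol strand. Hence every state reached by narrowing from an erasable
attack pattern is erasable.

\subsection{Preservation of Reachability}\label{sec:proof}

We first show that an erasable part can be removed from a rewrite step.

\begin{lemma}[Erasure]\label{lem:erasure}
If $V\amp W\to U'$ and $W$ is erasable, then $U'=V'\amp W'$, where $W'$ is
erasable and either $V'=V$ or $V\to V'$.
\end{lemma}

\begin{proof}
Let the step be $A\amp C\to B\amp C$. Since $A\amp C=V\amp W$, we can write
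\[
A=A_V\amp A_W,\quad C=C_V\amp C_W,\quad V=A_V\amp C_V,\quad W=A_W\amp C_W,
\]
by pairing off the occurrences of strands on the two sides and intersecting
the sets of facts. If $A_V$ is empty, the step takes place in $W$, and we put
$V'=V$ and $W'=B\amp C_W$.

Otherwise there is a rule instance $A_V\to B_V$ with $B=B_V\amp N$, where $N$
contains no strand. This is clear if $A_V=A$. If not, $A$ has two elements,
so the rule is \eqref{r:learn}. If $A_V$ is its strand, use Rule
\eqref{r:send} and let $N$ be the negative fact. If $A_V$ is its fact, then
the strand lies in $W$ and so is a protocol strand, and Rule \eqref{r:new}
gives $A_V\to B$. Now put $V'=B_V\amp C_V$ and $W'=N\amp C_W$.
\end{proof}

The main theorem follows by instantiating, erasing and lifting.

\begin{theorem}[Transition Subsumption]\label{thm:main}
Let $\St_1\blacktriangleright\St_2$ by a substitution $\theta$, and suppose
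that $\St_2-\theta(\ker(\St_1))$ is erasable, as it is whenever $\St_2$ comes
from an erasable attack pattern. If $\St_2\narr^n_{\sigma_2}\St_2^\ini$ and
$\St_2^\ini$ is initial, then there are an initial state $\St_1^\ini$ and
substitutions $\sigma_1,\rho$ such that
$\St_1\narr^*_{\sigma_1}\St_1^\ini$ and
\[
\rho(\St_1^\ini)\subseteq\St_2^\ini\amp D,
\qquad\text{where } D=\sigma_2(\theta(\inert(\St_1))).
\]
If no strand occurs more often in $\theta(\ker(\St_1))$ than in $\St_2$, then
at most $n$ narrowing steps are needed.
\end{theorem}

\begin{proof}
Put $P=\theta(\ker(\St_1))$, $W=\St_2-P$ and $K=P-\St_2$, so that
$P\amp W=\St_2\amp K$. Since $P\subseteq\St_2$, the state $K$ consists only
of extra copies of strands of $\St_2$.

\emph{Instantiate.} By Lemma~\ref{lem:lifting}(i),
$\sigma_2(\St_2)\to^n\St_2^\ini$. Add the copies $\sigma_2(K)$ to this
sequence, and move the bar of each copy, by Rule \eqref{r:recv} or
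\eqref{r:send}, right after each move of its original. The extra steps leave
the set of facts unchanged, since Rule \eqref{r:recv} only repeats the fact
that the original has just added. Thus
\begin{equation}\label{eq:run}
\sigma_2(P)\amp\sigma_2(W)\to^* F,\qquad F\subseteq\St_2^\ini.
\end{equation}

\emph{Erase.} The state $\sigma_2(W)$ is erasable. Applying
Lemma~\ref{lem:erasure} to each step of \eqref{eq:run} in turn gives
$\sigma_2(P)\to^* V$ with $V\subseteq\St_2^\ini$. Adding $D$ throughout gives
$\sigma_2(\theta(\St_1))\to^* V\amp D$, and $V\amp D$ is initial.

\emph{Lift.} By Lemma~\ref{lem:lifting}(ii),
$\St_1\narr^*_{\sigma_1}\St_1^\ini$ with $\rho(\St_1^\ini)=V\amp D$. Hence
$\St_1^\ini$ is initial and satisfies the inclusion. If $K$ is empty, no step
was added at any stage, which gives the bound.
\end{proof}

The inclusion is the printed one, $\rho(\St_1^\ini)\subseteq\St_2^\ini$,
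whenever $D\subseteq\St_2^\ini$. Since inert elements are never removed, this
is the case if $\theta(\St_1)\subseteq\St_2$. If the inert part of $\St_1$ is
ground, the condition $D\subseteq\St_2^\ini$ is also necessary for the
printed inclusion, because every descendant of $\St_1$ then contains $D$.

\subsection{Pruning the Search}

Assertion (A) alone does not show that pruning is safe, because the new path
might itself pass through a discarded state. The bound on the length settles
this. Say that a subsumption \emph{respects multiplicities} if it satisfies
the condition in the last sentence of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:search}
Consider a search that keeps an erasable attack pattern, eventually generates
every successor of every kept state, and discards a state only if a kept
state subsumes it, respecting multiplicities. If the attack pattern narrows
to an initial state, then the search finds an initial state.
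\end{corollary}

\begin{proof}
Take a shortest narrowing sequence from any kept state to an initial state,
and suppose that its length $n$ is positive. Its second state is either kept
or subsumed by a kept state. In both cases, using Theorem~\ref{thm:main} in
the second, some kept state reaches an initial state in at most $n-1$ steps.
This is a contradiction, so $n=0$.
\end{proof}

Multiplicities cannot be ignored here. The state
$[\,a^+\mid\nil\,]\amp[\,a^+\mid\nil\,]$ reaches an initial state in two
steps, but it subsumes its only successor.

\subsection{The Earlier Reception Rule}\label{sec:variant}

In place of Rule \eqref{r:recv}, the rule set $R_\caP$ of
\cite[Section~3.1]{EMM11} has
\begin{equation}\label{r:old}
[\,L,M^-\mid L'\,]\amp\inI{M}\;\to\;[\,L\mid M^-,L'\,]\amp\inI{M}.
\tag{$1'$}
\end{equation}
This rule is meant for states with a variable $\IK$ that stands for further
facts, so that unification can supply $\inI{M}$. Without such a variable, (A)
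fails. In the protocol of Example~\ref{ex:inclusion}, the state $\inI{c}$
subsumes $\inI{c}\amp\inI{a}$, but only the latter reaches an initial state.

We therefore allow such variables here. They belong to neither the kernel nor
the inert part. New strands are still introduced only by Rule \eqref{r:new}.

\begin{proposition}
Theorem~\ref{thm:main} also holds with Rule \eqref{r:old} in place of Rule
\eqref{r:recv}, provided that $\St_1$ contains a variable $\IK$ for further
facts.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:erasure} holds for the new rules if ``erasable'' is replaced
throughout by ``erasable and without positive facts''. For Rules
\eqref{r:send}--\eqref{r:new} the proof is unchanged, since they produce no
positive fact. In a step by Rule \eqref{r:old} the fact lies in $V$. If the
strand does too, $V$ makes the step. Otherwise $V$ is unchanged and only a
bar in $W$ moves.

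We obtain \eqref{eq:run} as before, with the copies using Rule \eqref{r:old}
for their inputs. Let $Q$ be the set of positive facts of $\sigma_2(W)$, and
erase only $\sigma_2(W)-Q$. This gives
$\sigma_2(P)\amp Q\amp D\to^* V\amp D$ with $V\subseteq\St_2^\ini$. The first
state is an instance of $\St_1$, with $\IK$ mapped to $Q$, so we can lift as
before.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusions}

Transition subsumption preserves reachability because, on protocol strands,
each half of Rule \eqref{r:learn} can act without the other. Once this is
stated for rewriting, the theorem needs no analysis of how narrowing steps
affect subsumption. The same argument shows which elements must be exempted
from the inclusion between initial states, and it bounds the length of the
new sequence when multiplicities are respected.

We have not proved that subsumption remains complete in combination with the
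tool's other filters. The proof does locate what such a result must address.
When multiplicities are respected, each state of the erased sequence is a
part of a state of the instantiated original one. So erasure creates neither
a second strand generating the same fresh value nor a pair of facts
$\inI{m}$, $\nI{m}$. Any new conflict of these kinds must involve the inert
part of the subsuming state.

\end{document}
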